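# The Cost of Not Knowing the Demand Distribution in the (s,S) Inventory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with a fixed ordering cost learns a bounded demand distribution through a Dirichlet process prior. We ask how much it would pay to be told the distribution. Demand is observed and backlogged. The measure α defining the prior is assumed either to be supported away from zero or to give positive demands a total mass greater than one. The answer is then κ log H + o(log H), where H is the effective length of the horizon. The constant κ is the prior mean of the Fleming–Viot generator applied to the optimal average cost. It is positive if zero lies in the support of α. It has a closed form when there is no fixed cost, and it can vanish when there is one. No density, curvature or uniqueness condition is imposed.

## I. INTRODUCTION

The (s,S) model of Arrow, Harris and Marschak [1951] and Scarf [1960] takes the demand distribution as given. Larson, Olson and Sharma [2001] replace this knowledge by a Dirichlet process prior. They show that a history-dependent (s,S) policy is optimal and that its value converges to the known-demand value. Ignorance is therefore eventually harmless. This paper determines what it costs in the meantime.

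Most previous work on this cost gives square-root bounds. With a fixed cost and censored sales, Yuan, Luo and Shi [2021] obtain regret of order $\sqrt T$ over $T$ periods, up to a logarithm. Xie, Ma and Xin [2024] obtain errors of order $n^{-1/2}$ for (s,S) rules fitted to $n$ samples. In the worst case $\sqrt T$ cannot be improved, even without a fixed cost (see Amiri, Sinclair and Udenio [2026, Lemma 7]). Recent nonparametric Bayesian guarantees for related problems are also of square-root type (Mukherjee et al. [2026], Ye [2026]).

Sharper results have required more structure. Regret is logarithmic for a newsvendor whose demand has a density bounded away from zero (Besbes and Muharremoglu [2013]). Exact Bayes risks are classical for two-action problems with a smooth prior on one parameter, where the prior density at the point of indifference fixes the constant (Guthrie and Johns [1959], Johnson and Truax [1974]). These methods do not apply here. A Dirichlet draw has no density and typically has infinitely many atoms. The fixed cost destroys convexity, and optimal rules need not be unique.

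We show that the cost of ignorance, averaged over the prior, nevertheless has an exact logarithmic asymptote. The result holds for every fixed cost and for every compactly supported α that avoids a neighborhood of zero or gives positive demands mass greater than one. We know of no earlier exact asymptote for a fixed-cost model with a nonparametric prior.

Two observations drive the proof. First, the Lévy measure of a sample of suitably random size is a Riemann sum for the Lévy measure of the prior. The endpoint error of this sum supplies one term of the constant. Second, Dirichlet weights decay so fast that there are very few essentially different (s,S) rules. This makes ties between rules harmless and identifies the other term.

Section II collects the facts needed about the Dirichlet process. Section III states the main theorem. Section IV determines when the constant is positive in several cases and examines the assumption on α. Section V concludes. All proofs are in the Appendix.

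## II. THE DIRICHLET PROCESS

Let α be a finite measure with support $\Omega\subset[0,b]$ and mass $M>0$. The demand distribution $F$ is a Dirichlet process with parameter α. Given $F$, the demands $\omega_1,\omega_2,\dots$ are independent with law $F$.

Let $\mathcal P$ be the set of distributions $G$ on Ω whose mean $\mu_G$ is positive. Convergence of measures is in the total variation norm $\|\cdot\|$ unless stated otherwise. Put
$$G^{y,\theta}=(1-\theta)G+\theta\delta_y .$$
If $y$ is an atom of $G$, then θ may be slightly negative.

**Fact 1** (Ferguson [1973]). *Given $\omega_1,\dots,\omega_n$, the mean of $F$ and the law of $\omega_{n+1}$ both equal $F_n=(\alpha+\sum_{i\le n}\delta_{\omega_i})/(M+n)$.*

Thus $F_{n+1}=F_n^{\omega_{n+1},\epsilon_n}$, where $\epsilon_n=1/(M+n+1)$.

**Fact 2** (Sethuraman [1994]). *Almost surely $F=\sum_j w_j\delta_{y_j}$, where the $y_j$ are dense in Ω and the $w_j$ decay exponentially. For nonnegative or integrable Φ,*
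$$E\int\Phi(F,y)\,F(dy)=E\int\alpha(dy)\int_0^1\Phi(F^{y,\theta},y)(1-\theta)^{M-1}d\theta. \tag{2.1}$$

Since $F$ is discrete, $F_n\to F$ almost surely.

Say that a random measure $\sum_i u_i\delta_{y_i}$ has *jump measure* ν if the points $(y_i,u_i)$ form a Poisson process with intensity $\alpha\otimes\nu$.

**Fact 3** (Ferguson [1973], Zhou and Carin [2015]). *Let γ have jump measure $\nu_0(du)=u^{-1}e^{-u}du$. Then $\gamma/\|\gamma\|$ is distributed as $F$ and is independent of $\|\gamma\|$. Given γ, let $N$ be a Poisson process with intensity $\gamma/(e^\epsilon-1)$. Then:*

*(i) $N$ is distributed as $\sum_{i\le n}\delta_{\omega_i}$ for an independent sample size taking the value $n$ with probability $\pi_ne^{-n\epsilon}(1-e^{-\epsilon})^M$, where $\pi_n=\binom{M+n-1}{n}$;*

*(ii) $E[\gamma\mid N]=(1-e^{-\epsilon})(\alpha+N)$;*

*(iii) $\epsilon N$ has jump measure $\nu_\epsilon=\sum_{k\ge1}k^{-1}e^{-k\epsilon}\delta_{k\epsilon}$.*

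Note that $\nu_\epsilon$ is the Riemann sum of $\nu_0$ with mesh ε.

The following assumption is in force except in Theorem 4.3.

**Assumption A.** *Either $0\notin\Omega$ or $\alpha((0,b])>1$.*

It ensures that the firm expects any given stock to be sold in finite time. For any α not concentrated at zero, the posterior satisfies it after a single positive demand.

## III. THE COST OF LEARNING

In period $t=0,1,\dots,T-1$ the firm raises its stock from $x_t$ to $z_t\ge x_t$. It then observes demand and carries over $x_{t+1}=z_t-\omega_{t+1}$. The cost for the period is
$$K1\{z_t>x_t\}+c(z_t-x_t)+\ell(x_{t+1}),\qquad \ell(u)=hu^++pu^-,$$
where $K\ge0$, $h>0$ and $p>c\ge0$. Costs are discounted by $\beta\in(0,1]$, and $T=\infty$ is allowed when $\beta<1$. The effective horizon is $H=\sum_{t<T}\beta^t$.

Let $V_T(x_0,\alpha)$ be the minimal expected cost under learning, and let $V_T^*(x_0,G)$ be the minimal expected cost when demand is known to have law $G$. The most that the firm would pay to be told $F$ is
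$$R=V_T(x_0,\alpha)-E\,V_T^*(x_0,F).$$

We express $R$ through the problem with known demand. Write $(G*f)(z)=\int f(z-\omega)G(d\omega)$ and $L_G=G*\ell$. Let $U_G=\sum_{j\ge0}G^{*j}$ be the renewal measure.

A *rule* $a=(S,I)$ orders up to $S$ whenever cumulative demand since the last order leaves $I$. Here $I$ is a nonempty bounded interval $[0,d]$ or $[0,d)$. The stationary post-order stock has the law $\zeta_{a,G}$ of $S-\sigma$, where σ is drawn from $U_G$ normalized on $I$. Apart from the purchase cost $c\mu_G$, the average cost of the rule and the optimal average cost are
$$g_a(G)=\frac{K}{U_G(I)}+\int L_G\,d\zeta_{a,G},\qquad g(G)=\inf_a g_a(G).$$

The function $g$ is not smooth in general, but it is well behaved at a Dirichlet draw.

**LEMMA 3.1.** *Almost surely the following hold.*

*(i) The right derivative $\partial_yg(F)$ of $\theta\mapsto g(F^{y,\theta})$ at zero exists for all $y\in\Omega$. It is continuous in $y$ and has $F$-mean zero. As $G,G'\to F$,*
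$$g(G')-g(G)=\int\partial_yg(F)\,(G'-G)(dy)+o(\|G'-G\|).$$

*(ii) For every atom $y$ of $F$ and every rule $a$ optimal for $F$, $g(F^{y,\theta})=g_a(F^{y,\theta})+o(\theta^2)$ as $\theta\to0$.*

By (ii), the second derivative of $g_a(F^{y,\theta})$ at zero is the same for all optimal rules. Denote it by $\partial_y^2g(F)$, and define
$$\kappa_1=\tfrac12E\int\partial_yg(F)\,\alpha(dy),\qquad \kappa_2=\tfrac12E\int\partial_y^2g(F)\,F(dy),\qquad \kappa=\kappa_1+\kappa_2 .$$

**LEMMA 3.2.** *The numbers $D_n=(M+n)\big(Eg(F_n)-Eg(F)\big)$ converge to $\kappa_1$ in the Cesàro sense.*

Let $s_G$ be the smallest $z$ with $L_G(z)\le g(G)$. Let $S_G$ be the smallest $S\ge s_G$ for which the rule $(S,[0,S-s_G])$ is optimal. The *plug-in policy* orders up to $S_{F_t}$ when $x_t<s_{F_t}$ and otherwise does not order.

**THEOREM 3.3.** *Under Assumption A, κ is finite, and for every initial stock $x_0$,*
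$$R=\kappa\log H+o(\log H)\qquad\text{as }H\to\infty .$$
*The same expansion holds with the cost of the plug-in policy in place of $V_T(x_0,\alpha)$.*

To first order, the cost of ignorance is thus $\kappa\log T$ without discounting, and $\kappa\log\frac1{1-\beta}$ over an infinite horizon. The term $\kappa_1$ comes from facing the predictive distribution $F_t$ in place of $F$. The term $\kappa_2$ arises because a demand that depletes the stock also changes the beliefs by which the remaining stock is valued. It vanishes when $K=0$.

## IV. THE SIZE OF THE CONSTANT

The operator $\frac12\int\partial_y^2\,F(dy)+\frac12\int\partial_y\,\alpha(dy)$ generates the Fleming–Viot diffusion, whose stationary law is the Dirichlet process (Ethier and Kurtz [1993]). Applied to a smooth function it has mean zero. All of κ must therefore come from the singularities of $g$, such as the corners at which the best rule changes.

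**LEMMA 4.1.** *The distributional second derivative of $\theta\mapsto g(F^{y,\theta})$ on $(0,1)$ is a measure. Its singular part is $-J_{F,y}$ for some measure $J_{F,y}\ge0$, and*
$$\kappa=\tfrac12E\int\alpha(dy)\int_{(0,1)}(1-\theta)^{M+1}J_{F,y}(d\theta).$$

**THEOREM 4.2.** *Let Assumption A hold, and put $q=p/(h+p)$.*

*(i) If $0\in\Omega$, then $\kappa>0$ for every $K\ge0$.*

*(ii) If $K=0$, then with $A(t)=\alpha([0,t])$,*
$$\kappa=\frac{h+p}{2}\int_{\min\Omega}^{\max\Omega}\frac{\Gamma(M)\,q^{A(t)}(1-q)^{M-A(t)}}{\Gamma(A(t))\,\Gamma(M-A(t))}\,dt .$$
*This is positive unless Ω is a single point.*

*(iii) If $\Omega=\{1,2\}$ and $K=h=p=1$, then $\kappa=0$.*

For example, Lebesgue measure on $[1,2]$ with $K=0$ and $h=p=1$ gives $\kappa=1/\pi^2$. Parts (ii) and (iii) show that a fixed cost can remove the logarithmic cost of ignorance. In (iii), one rule is optimal for every demand distribution that the firm considers possible.

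The last result shows that the threshold of one in Assumption A cannot be lowered for the plug-in policy.

**THEOREM 4.3.** *Let $\alpha(\{0\})>0$ and $m=\alpha((0,b])\in(0,1)$. Suppose that $\beta=1$, $x_0=0$ and $s_{F_0}>0$. Then for large $T$, the cost of the plug-in policy exceeds $EV_T^*(0,F)$ by at least a positive multiple of $T^{1-m}$.*

Such a firm buys stock before its first sale, although the expected wait for that sale is infinite.

## V. CONCLUDING REMARKS

Theorem 3.3 concerns an average over the prior, so it is consistent with the $\sqrt T$ worst case. Lemma 4.1 locates the whole first-order loss at the distributions where the optimal cost fails to be smooth.

Two questions are left open. We have not determined the cost of the optimal policy when Assumption A fails. Nor have we characterized all cases in which $\kappa=0$. By Theorem 4.2, apart from deterministic demand, these require both a fixed cost and a positive lower bound on demand.

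## VI. APPENDIX: PROOFS

Put $B=|x_0|+b+(K+pb)/\min(h,p-c)$. The letter $C$ denotes constants depending only on α, $x_0$ and the cost parameters.

Wald's identity gives $U_G([0,d])\le(d+b)/\mu_G$. Also,
$$U_{G'}-U_G=U_{G'}*(G'-G)*U_G .$$
Hence $U_G$ is norm continuous in $G$ on bounded intervals. Moreover $\theta\mapsto g_a(G^{y,\theta})$ is smooth, with second derivative bounded in terms of $|S|$, $\sup I$ and a lower bound on mean demand. For locally bounded $k,k'$ vanishing on a left half-line,
$$U_{G'}*k'-U_G*k=U_{G'}*\big[k'-k+(G'-G)*U_G*k\big]. \tag{A.1}$$

Let $X$ be the stock at the end of an order cycle of the rule $a$. Telescoping over the cycle gives, for locally bounded χ,
$$\int(\chi-G*\chi)\,d\zeta_{a,G}=\frac{\chi(S)-E\chi(X)}{U_G(I)}. \tag{A.2}$$

Since $\min L_G\le g(G)\le K+pb$, the set $\{L_G\le g(G)\}$ is an interval $[s_G,\bar s_G]\subset[-B,B]$. Define
$$\phi_G=U_G*(g(G)-L_G)^+,\qquad k_G=(L_G-g(G))1_{[s_G,\infty)},\qquad v_G=U_G*k_G,$$
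$$\Delta_G(x,z)=K1\{z>x\}+L_G(z)+G*v_G(z)-v_G(x)-g(G).$$
With $\underline L_G(z)=\min_{z'\le z}L_G(z')$, we have
$$k_G=L_G-\max(\underline L_G,\,g(G)). \tag{A.3}$$

Let $\mathcal S_G=\{S\in[s_G,\bar s_G]:\phi_G(S)=K\}$. If $K>0$, let $\mathcal A_G$ consist of the rules $(S,[0,S-s_G])$ and $(S,[0,S-s_G))$ with $S\in\mathcal S_G$. If $K=0$, let it consist of the rules $(S,\{0\})$ with $S\in\mathcal S_G$.

The first two parts of the next lemma are a form of the classical average-cost theory (Iglehart [1963], Zheng [1991]).

**Lemma A.1.** *Let $G,G'\in\mathcal P$.*

*(i) $0\le\phi_G\le K$, the set $\mathcal S_G$ is nonempty, and every rule in $\mathcal A_G$ is optimal.*

*(ii) $\Delta_G(x,z)\ge0$ for $z\ge x$. Equality holds exactly when $z=x\ge s_G$, or when $z>x$, $z\in\mathcal S_G$ and $\phi_G(x)=0$.*

*(iii) $|g(G')-g(G)|\le C\|G'-G\|$. There is a function $\psi_G$ on Ω, with $G$-mean zero, bounded by $C$ and with Lipschitz constant at most $C/\mu_G$, such that*
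$$g(G')\le g(G)+\int\psi_G\,dG'+C\|G'-G\|^2/\mu_{G'}. \tag{A.4}$$

*(iv) On $(-\infty,B]$, the supremum of $|v_G|$ and the Lipschitz constant of $v_G$ are at most $C/\mu_G$, and $v_{G'}\to v_G$ uniformly as $G'\to G$. On the same set, for $0\le\theta\le\epsilon_0$,*
$$|v_{G^{y,\theta}}-v_G|\le C\theta\,(1+y/\mu_G)/\mu_G .$$

*Proof.* (i) For $\lambda\ge\min L_G$ put $\phi^\lambda=U_G*(\lambda-L_G)^+$. This continuous function is the expected sum of $(\lambda-L_G)^+$ along a stock path with no orders. Stopping the path when it first enters $\{L_G\le\lambda\}$ shows that $\phi^\lambda$ attains its maximum on that interval. The maximum rises continuously from 0 to ∞ with λ.

Choose λ so that the maximum is $K$, and call the resulting function φ. Define $\lambda'$ and $\phi'$ likewise for $G'$. Then $\lambda'\le L_{G'}+\phi'-G'*\phi'$. Integrating against $\zeta_{a,G}$ and using (A.2) gives, for every rule $a$,
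$$\lambda'\le g_a(G)+\int(G'-G)*(\ell-\phi')\,d\zeta_{a,G}. \tag{A.5}$$
Taking $G'=G$ gives $\lambda\le g(G)$.

Now let $s=\min\{L_G\le\lambda\}$ and take $S$ with $L_G(S)\le\lambda$. For $I=[0,S-s]$, and for $I=[0,S-s)$ if this is nonempty,
$$U_G(I)\,(g_a(G)-\lambda)=K-\phi(S).$$
Hence $\lambda=g(G)$, and (i) follows for $K>0$. If $K=0$, then $g(G)=\min L_G$ and the claim is immediate.

(ii) Since $v_G=k_G+G*v_G$,
$$\Delta_G(x,z)=K1\{z>x\}+v_G(z)-v_G(x)+(L_G(z)-g(G))1\{z<s_G\}.$$
This settles the case $z=x$. The function $u=v_G+\phi_G$ vanishes up to $\bar s_G$ and increases strictly thereafter. For $z>x$, the first three terms therefore equal
$$[K-\phi_G(z)]+\phi_G(x)+[u(z)-u(x)],$$
a sum of nonnegative terms. The equality cases follow.

(iii) Take $a\in\mathcal A_G$ in (A.5). The oscillation of $\ell-\phi'$ over an interval of length $b$ is at most $C$. By symmetry, this gives the Lipschitz bound for $g$. Then (A.1) gives $|\phi_{G'}-\phi_G|\le C\|G'-G\|/\mu_{G'}$ on $(-\infty,B]$. So (A.4) holds with
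$$\psi_G(y)=\int(\delta_y-G)*(\ell-\phi_G)\,d\zeta_{a,G}.$$
The function $(g(G)-L_G)^+$ is $C$-Lipschitz and vanishes below $-B$. Thus $\phi_G$ is $C/\mu_G$-Lipschitz on $(-\infty,B]$, which gives the bound for $\psi_G$.

(iv) The function $k_G$ is also $C$-Lipschitz and vanishes below $-B$. This gives the first two bounds. By (A.3), $|k_{G'}-k_G|\le C\|G'-G\|$. The remaining claims follow from (A.1), since $|(\delta_y-G)*v_G|\le C(y+\mu_G)/\mu_G$. //

In particular $S_G=\min\mathcal S_G$, and $\Delta_G$ vanishes under the $(s_G,S_G)$ policy.

The next lemma uses a covering argument in the spirit of Sard's theorem. We call a function of one variable *semiconcave* if it is locally the sum of a concave function and a quadratic. Such a function has a second-order Taylor expansion almost everywhere.

**Lemma A.2.** *Let $G\in\mathcal P$ be discrete with exponentially decaying weights, and let $y\in\Omega$. Write $g_a(\theta)$ and $g(\theta)$ for the costs at $G^{y,\theta}$. For almost every $\theta\in(0,1)$, every rule $a$ optimal at θ satisfies $g_a(\theta')-g(\theta')=o((\theta'-\theta)^2)$.*

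*Proof.* By (A.4), $g(\theta)$ is semiconcave. So for almost every θ, each optimal rule has $g_a(\theta')-g(\theta')=(d+o(1))(\theta'-\theta)^2$ for some $d\ge0$.

Let $E_m$ be the set of $\theta\in[1/m,1-1/m]$ having an optimal rule with $|S|\le m$, $I\subset[0,m]$ and
$$g_a(\theta')-g(\theta')\ge(\theta'-\theta)^2/m\quad\text{whenever }|\theta'-\theta|<1/m. \tag{A.6}$$
It suffices to show that $E_m$ is null for every integer $m$. Implied constants below may depend on $m$ and $G$.

*Few sums of demands matter.* List the atoms of $G^{y,\theta}$ as $y_1=y,y_2,\dots$, with weights $w_j(\theta)$ and with repetitions allowed. Let $\Sigma_n$ be the set of sums $y_{j_1}+\dots+y_{j_k}$ with $k\ge0$ and $j_1+\dots+j_k\le n$. Counting integer partitions gives $|\Sigma_n|=e^{O(\sqrt n)}$.

For small $\lambda>0$, the sum $\sum_jw_j(\theta)e^{\lambda j-y_j}$ is at most some $\varrho<1$, uniformly in $\theta\le1-1/m$. With $\delta=e^{-\lambda n}$, it follows that
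$$U_{G^{y,\theta}}\big([0,m+b]\setminus\Sigma_n\big)\le e^{m+b-\lambda n}\sum_{k\ge0}\varrho^k=O(\delta). \tag{A.7}$$

*There are few types of rules.* Cut $[-m,m]$ at the points σ and $\sigma\pm2^i\delta$, for $\sigma\in\Sigma_n$ and $i\ge0$. This gives $O(n|\Sigma_n|)$ cells. The length of each cell is at most δ or at most its distance from $\Sigma_n$. The *type* of a rule consists of the cell containing $S$ and the set $I\cap\Sigma_n$. There are $e^{O(\sqrt n)}$ types.

Let $\theta,\theta'\in E_m$ have rules $(S,I)$ and $(S',I')$ of the same type, and evaluate all costs at $\theta'$. By (A.7), $g_{(S,I)}=g_{(S,I')}+O(\delta)$.

As a function of $S$, the cost $g_{(S,I')}$ is a constant plus the integral of $\ell(S-\sigma)$ against a measure on $[0,m+b]$ dominated by $U_{G^{y,\theta'}}$. The second difference
$$\ell(S-\sigma)+\ell(2S'-S-\sigma)-2\ell(S'-\sigma)$$
is $O(|S-S'|)$, and it vanishes when $|\sigma-S'|\ge|S-S'|$. By the choice of cells and (A.7),
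$$g_{(S,I')}+g_{(2S'-S,I')}\le2g_{(S',I')}+O(\delta)=2g(\theta')+O(\delta).$$
The second term on the left is at least $g(\theta')$. Hence $g_{(S,I)}(\theta')\le g(\theta')+O(\delta)$.

By (A.6), either $|\theta-\theta'|\ge1/m$ or $|\theta-\theta'|=O(\sqrt\delta)$. Thus $E_m$ has outer measure at most $e^{O(\sqrt n)-\lambda n/2}$, which tends to zero. //

**Proof of Lemma 3.1.** Apply (2.1) to the indicator of the pairs $(G,y)$ at which (ii) fails. This set is the projection of a Borel set, so it is universally measurable. The right side of (2.1) is zero by Lemma A.2 and Fact 2. This proves (ii).

If $G_n\to F$, the functions $\psi_{G_n}$ are bounded and equicontinuous. Any uniform limit point ψ has $F$-mean zero and satisfies (A.4) with $G=F$. Take $G'=F^{y,\theta}$, where $y$ is an atom and θ has either sign. By (ii), $\psi(y)$ must equal the derivative of $g(F^{y,\theta})$ at zero.

The atoms are dense in Ω, so $\psi_G\to\psi_F$ uniformly as $G\to F$. Applying (A.4) to $(G,G')$ and to $(G',G)$ proves (i), with $\partial_yg(F)=\psi_F(y)$. //

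**Proof of Lemma 3.2.** If $0\notin\Omega$, all means are bounded below. Otherwise fix $d>0$ with $\alpha([d,b])>1$. Then $\mu_G\ge d\,G([d,b])$, and both $F([d,b])$ and $\gamma([d,b])$ have finite negative moments of some order greater than one. In either case, Jensen's inequality gives an $\eta>0$ with
$$\sup_nE\mu_{F_n}^{-1-\eta}\le E\mu_F^{-1-\eta}<\infty. \tag{A.8}$$

*Step 1: the Riemann sum along a ray.* For $\xi=mG$ with $m>0$ and $G\in\mathcal P$, define
$$\Psi(\xi)=m\,(g(G)-Eg(F)),\qquad \tilde\psi_G=\psi_G+g(G)-Eg(F).$$
By Lemma A.1(iii), Ψ is $C$-Lipschitz.

Fix $y$. Put $f(u)=\Psi(\xi+u\delta_y)-\Psi(\xi)$, and let $G_u$ be the normalization of $\xi+u\delta_y$. Then
$$\|G_u-G_{u'}\|\le\frac{2m|u-u'|}{(m+u)(m+u')},\qquad \mu_{G_{u'}}\ge\frac{m\mu_G}{m+u'}.$$
Multiplying (A.4) for the pair $(G_u,G_{u'})$ by $m+u'$ gives
$$f(u')\le f(u)+\tilde\psi_{G_u}(y)(u'-u)+\frac{Cm\,(u'-u)^2}{\mu_G(m+u)^2}. \tag{A.9}$$
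Thus $f'(u)=\tilde\psi_{G_u}(y)$ almost everywhere. Setting $u'=0$ gives
$$(f(u)/u)'\le\frac{Cm}{\mu_G(m+u)^2}. \tag{A.10}$$

The right side has integral $C/\mu_G$, and $|f(u)/u|\le C$. So $\chi(u)=e^{-u}f(u)/u$ has total variation at most $C/\mu_G$ on $(0,\infty)$. With braces denoting the fractional part, integration by parts gives
$$Q_\epsilon(\xi,y):=\frac1\epsilon\int f\,d(\nu_\epsilon-\nu_0)=\sum_{k\ge1}\chi(k\epsilon)-\frac1\epsilon\int_0^\infty\chi\,du=\int_0^\infty\Big\{\frac u\epsilon\Big\}\chi'(u)\,du .$$
In particular $|Q_\epsilon(\xi,y)|\le C/\mu_G$.

Suppose that $\epsilon_j\to0$ and $\xi_j\to\xi=mF$, where $F$ satisfies Lemma 3.1. The corresponding functions $f_j$ converge uniformly to $f$. By (A.9), their derivatives converge almost everywhere, so $\chi_j'\to\chi'$ almost everywhere. By (A.10), $\chi_j'\le C'e^{-u}$ for some $C'$ independent of $j$. By Lemma 3.1(i),
$$\int\chi_j'=-\chi_j(0+)\longrightarrow-\tilde\psi_F(y)=\int\chi' .$$
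Scheffé's lemma, applied to $C'e^{-u}-\chi_j'$, gives $\chi_j'\to\chi'$ in $L^1$. The functions $\{u/\epsilon_j\}$ converge weak-* to $1/2$. Therefore
$$Q_{\epsilon_j}(\xi_j,y)\to-\tfrac12\tilde\psi_F(y). \tag{A.11}$$

*Step 2: interpolation from the prior to the sample.* Fix $\tau\in[0,1]$ and $\epsilon\le1$. Let $\gamma'$ and $\gamma''$ be independent measures as in Fact 3, with parameters $(1-\tau)\alpha$ and $\tau\alpha$, and put $\gamma=\gamma'+\gamma''$. Let $N''$ be the Poisson sample from $\gamma''$, and define
$$\xi_\tau=\epsilon\alpha+\gamma'+\epsilon N''.$$
Its random part has jump measure $(1-\tau)\nu_0+\tau\nu_\epsilon$.

For a Poisson process of finite intensity, the derivative of an expectation with respect to the intensity is the expected effect of adding one point (Last and Penrose [2017, Chapter 19]). This follows by termwise differentiation of the Poisson series. Apply it after deleting all jumps smaller than δ, and let $\delta\to0$. The limit is justified because Ψ is Lipschitz and $\int u\,d(\nu_0+\nu_\epsilon)<\infty$. We obtain
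$$\frac{E\Psi(\xi_1)-E\Psi(\xi_0)}{\epsilon}=\int_0^1d\tau\int E\,Q_\epsilon(\xi_\tau,y)\,\alpha(dy). \tag{A.12}$$

Since $\gamma''$ is discrete, $\xi_\tau\to\gamma$ in probability as $\epsilon\to0$. By Fact 3(ii), the measure $\bar\gamma=E[\gamma\mid\gamma',N'']$ satisfies $\bar\gamma\le\xi_\tau\le2\bar\gamma+\alpha$. The inequalities of Jensen and Hölder then bound a moment of order greater than one of $\|\xi_\tau\|/\xi_\tau([d,b])$, uniformly in ε and τ. (This is not needed if $0\notin\Omega$.) So the variables $Q_\epsilon(\xi_\tau,y)$ are uniformly integrable.

By (A.11), the right side of (A.12) tends to $-\frac12E\int\tilde\psi_F\,d\alpha=-\kappa_1$. Also $E\Psi(\gamma)=0$, so bounded convergence gives $E\Psi(\xi_0)/\epsilon\to2\kappa_1$. By Fact 3(i),
$$(1-e^{-\epsilon})^M\sum_n\pi_ne^{-n\epsilon}D_n=E\Psi(\xi_1)/\epsilon\longrightarrow\kappa_1 .$$

*Step 3: fixed sample sizes.* The sequence $F_n$ is a martingale, so (A.4) and (A.8) give $Eg(F_{n+1})\le Eg(F_n)+C\epsilon_n^2$. Summing from $n$ to infinity gives $D_n\ge-C$.

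Karamata's theorem states that if $b_n\ge0$ and $\sum b_nt^n\sim A(1-t)^{-M}$ as $t\uparrow1$, then $\sum_{j\le n}b_j\sim An^M/\Gamma(M+1)$ (Feller [1971, XIII.5]). Applied to $\pi_n(D_n+C)$, it yields
$$\sum_{j\le n}\pi_j(D_j-\kappa_1)=o(n^M).$$
Now $1/\pi_n=O(n^{1-M})$ and $1/\pi_n-1/\pi_{n+1}=O(n^{-M})$. Summation by parts gives $\sum_{j\le n}(D_j-\kappa_1)=o(n)$. //

The effect of belief revision on the value of the remaining stock is measured by
$$r_t(z)=\frac1{\epsilon_t}\int\big[v_{F_t^{y,\epsilon_t}}(z-y)-v_{F_t}(z-y)\big]F_t(dy),\qquad z\le B.$$
Lemma A.1(iv) gives $|r_t|\le C/\mu_{F_t}$. Let $Z$ be the set of points $S-\sigma$, where $S\in\mathcal S_F$ and σ is an atom of $U_F$.

**Lemma A.3.** *Almost surely there is a function $r$ on $Z$ such that $r_t(z')\to r(z)$ as $t\to\infty$ and $z'\to z\in Z$. For every $a\in\mathcal A_F$,*
$$\int r\,d\zeta_{a,F}=\tfrac12\int\partial_y^2g(F)\,F(dy).$$
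*Moreover $\int|\partial_y^2g(F)|\,F(dy)\le C/\mu_F$.*

*Proof.* Fix a discrete $F$ satisfying Lemma 3.1, an atom $y$ of $F$, and $s=s_F$. Put
$$e(z,y)=\ell(z-y)-L_F(z)-\partial_yg(F).$$
Call $z\in Z$ a *tie* if $\underline L_F(z)=g(F)$. We first show that $e(z,y)=0$ at every tie.

If $K=0$, the rule $(z,\{0\})$ is optimal for $F$ and has cost $L_G(z)$ under $G$. The claim then follows from Lemma 3.1(ii).

If $K>0$, a tie must be $z=s=S-\sigma$. Both $a=(S,[0,\sigma])$ and $a'=(S,[0,\sigma))$ are optimal for $F$, and
$$U_G([0,\sigma])\,(g_a-g)(G)-U_G([0,\sigma))\,(g_{a'}-g)(G)=U_G(\{\sigma\})\,(L_G(s)-g(G)).$$
At $G=F^{y,\theta}$ the left side is $o(\theta^2)$. Since $U_F(\{\sigma\})>0$, the claim follows again.

Next, for $z\in Z$ and $(G,z',\theta)\to(F,z,0+)$,
$$\theta^{-1}\big[k_{G^{y,\theta}}(z')-k_G(z')\big]\to e(z,y)1\{z\ge s\}.$$
Away from ties, a single branch of (A.3) is active nearby, and this is Lemma 3.1(i). At a tie, $k$ is a continuous selection from the two functions $0$ and $L-g$ along the segment from $G$ to $G^{y,\theta}$. The Lipschitz constant in θ of the second tends to zero by Lemma 3.1(i). Hence so does that of $k$.

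The set $Z$ is closed under subtracting atoms of $U_F$. By (A.1) and bounded convergence, $\theta^{-1}[v_{G^{y,\theta}}(z')-v_G(z')]$ therefore tends to
$$\dot v(z,y)=U_F*\big[e(\cdot,y)1_{[s,\infty)}+(\delta_y-F)*v_F\big](z).$$
Since $F_t\to F$, the first assertion holds with $r(z)=\int\dot v(z-y,y)F(dy)$. Note that
$$\int\dot v(z,y)F(dy)=0,\qquad|\dot v(z,y)|\le C(1+y/\mu_F)/\mu_F. \tag{A.13}$$

Now fix $a=(S,I)\in\mathcal A_F$. On $(-\infty,S]$ define $v^a_G=U_G*[(L_G-g_a(G))1_{S-I}]$. This function equals $-K$ at $S$ and vanishes below $S-I$. On $S-I$ it satisfies $g_a(G)=L_G+G*v^a_G-v^a_G$. Integrating against $\zeta_{a,F}$ and using (A.2) gives
$$g_a(G)=g_a(F)+\int(G-F)*(\ell+v^a_G)\,d\zeta_{a,F}. \tag{A.14}$$

We have $v_F^a=v_F$ on $(-\infty,S]$. Within $Z\cap(-\infty,S]$, the sets $S-I$ and $[s,S]$ differ only in ties. So (A.1) and Lemma 3.1(ii) show that $v^a_{F^{y,\theta}}$ has derivative $\dot v(\cdot,y)$ there at $\theta=0$. Comparing coefficients of $\theta^2$ in (A.14) gives
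$$\tfrac12\partial_y^2g(F)=\int\Big[\dot v(z-y,y)-\int\dot v(z-\omega,y)F(d\omega)\Big]\zeta_{a,F}(dz).$$
Integrate against $F(dy)$ and use (A.13). //

**Proof of Theorem 3.3.** The constant κ is finite by Lemma A.1(iii), Lemma A.3 and (A.8). All sums below run over $t<T$.

*Step 1: stocks are bounded.* Optimal policies exist by standard dynamic programming (Schäl [1975]; Larson, Olson and Sharma [2001]). Whether or not demand is known, they satisfy $|z_t|\le B$ almost surely.

To see this, suppose first that a policy orders up to $z_t>B$. Defer the part of the order above $\max(x_t,b)$ by one period. If $x_t\ge b$, this saves holding cost and adds no setup. If $x_t<b$, it saves more than $K$ and adds at most one setup.

Suppose next that $z_t<-B$. Order up to zero, and thereafter hold the larger of the current stock and the original post-order level. This saves at least $\beta^t((p-c)|z_t|-K)>0$.

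The plug-in policy also satisfies $|z_t|\le B$. We consider only such policies.

*Step 2: a cost decomposition.* We use the telescoping device of Mandl [1974]. For any real sequence $Y_t$,
$$\Big|\sum\beta^t(Y_{t+1}-Y_t)\Big|\le2\sup_t|Y_t| .$$
Since $z_t-x_t=\omega_{t+1}+x_{t+1}-x_t$, the expected purchase cost given $F$ is $cH\mu_F+O(1)$. The definition of Δ and Lemma A.1 then give
$$V_T^*(x_0,F)=H\,(g(F)+c\mu_F)+O(1/\mu_F).$$

Under learning, the conditional mean of $v_{F_{t+1}}(x_{t+1})$ at time $t$ is $F_t*v_{F_t}(z_t)+\epsilon_tr_t(z_t)$. Write $\Delta_t=\Delta_{F_t}(x_t,z_t)$. Telescoping $Ev_{F_t}(x_t)$, which is bounded by (A.8), shows that the cost of a policy exceeds $EV_T^*(x_0,F)$ by
$$\sum\frac{\beta^tD_t}{M+t}+\sum\beta^tE\Delta_t+\sum\beta^t\epsilon_tE\,r_t(z_t)+O(1). \tag{A.15}$$

Let $\Lambda=\sum\beta^t\epsilon_t$. Splitting the sum at $t=H$ and using $\beta^t\ge1-t/H$ gives $\Lambda=\log H+O(1)$. The weights in the first sum of (A.15) decrease. By Lemma 3.2 and summation by parts, that sum is $(\kappa_1+o(1))\Lambda$. The third sum is $O(\Lambda)$ for every policy. The second is nonnegative, and it is zero for the plug-in policy. Hence both the plug-in policy and the optimal policy satisfy
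$$\sum\beta^tE\Delta_t=O(\Lambda). \tag{A.16}$$

It remains to show that (A.16) forces the third sum to be $(\kappa_2+o(1))\Lambda$. The plug-in policy then has excess cost $(\kappa+o(1))\Lambda$. The optimal policy has at least this much by (A.15), and at most this much by optimality.

*Step 3: the limiting distribution of stock.* Take any sequence of pairs $(\beta,T)$ with $H\to\infty$. Put $\lambda_t=\beta^t\epsilon_t/\Lambda$, and let $\rho_H$ be the random probability measure that gives weight $\lambda_t$ to $(x_t,z_t)$.

The periods $t<\Lambda$ have vanishing total weight, and (A.16) gives $E\sum_{t\ge\Lambda}\lambda_t\Delta_t=O(1/\Lambda)$. Since $\Delta_{F_t}\to\Delta_F$ uniformly, $\int\Delta_F\,d\rho_H\to0$ in probability.

For continuous χ, we also have $\int[\chi(x)-F*\chi(z)]\,d\rho_H\to0$ in probability. Indeed, the weights decrease, so replacing $\chi(x_t)$ by $\chi(x_{t+1})$ changes the integral by $O(\lambda_0)$. Given $F$, the result is a sum of martingale differences with variance $O(\lambda_0)$.

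Pass to a subsequence along which these limits hold almost surely, for a countable dense set of χ. Fix an outcome, and let ρ be any weak limit point of $\rho_H$. Since $\Delta_F$ is lower semicontinuous, it vanishes ρ-almost everywhere. Let ζ be the $z$-marginal of ρ, and let $P$ be the transition kernel $z\mapsto z-\omega$ with $\omega\sim F$. The $x$-marginal of ρ is then $\zeta P$.

Let ν be the $z$-marginal of ρ restricted to $\{z>x\}$. By Lemma A.1(ii), ν is carried by $\mathcal S_F$ and ζ by $[s_F,B]$. Also $\zeta\le\nu+\zeta P$. Since $\zeta P^j([s_F,\infty))\to0$, iteration gives
$$\zeta\le\bar\zeta:=\sum_{j\ge0}\nu P^j .$$

If $K=0$, it follows that ζ is carried by $[s_F,\bar s_F]=\mathcal S_F$.

If $K>0$, then $\phi_F>0$ on $(s_F,\bar s_F)$, so orders are placed only from $x\le s_F$. Thus $\zeta=\nu+\zeta P$ on $(s_F,\infty)$, and iteration gives $\zeta=\bar\zeta$ there. So ζ is a convex combination of the restrictions of $\bar\zeta$ to $(s_F,\infty)$ and to $[s_F,\infty)$.

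In both cases, ζ is a mixture of the laws $\zeta_{a,F}$ with $a\in\mathcal A_F$. In particular $\zeta(Z)=1$. For the fixed outcome, the functions $r_t$ are uniformly bounded. Lemma A.3 and the extended continuous mapping theorem give
$$\sum\lambda_tr_t(z_t)\to\int r\,d\zeta=\tfrac12\int\partial_y^2g(F)\,F(dy).$$
This value is the same for every limit point ρ, so the convergence holds along the whole subsequence. By (A.8), the left side is bounded in $L^{1+\eta}$. Its expectation therefore tends to $\kappa_2$. The original sequence was arbitrary, which completes the proof. //

**Proof of Lemma 4.1.** Put $f(\theta)=g(F^{y,\theta})$. By Lemma A.1(iii), $f$ is Lipschitz, and its second derivative is a measure bounded above by $C\,d\theta/((1-\theta)\mu_F)$. Write this measure as $f''(\theta)d\theta-J_{F,y}(d\theta)$. Integration by parts gives
$$\int(1-\theta)^{M+1}\big(f''d\theta-dJ_{F,y}\big)=-\partial_yg(F)+(M+1)\int_0^1(1-\theta)^Mf'\,d\theta .$$

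For almost every $(F,y,\theta)$,
$$\partial_yg(F^{y,\theta})=(1-\theta)f'(\theta),\qquad\partial_y^2g(F^{y,\theta})=(1-\theta)^2f''(\theta).$$
Apply $E\int\alpha(dy)$ to the identity and use (2.1). The term in $f''$ becomes $2\kappa_2$. The term in $f'$ becomes $(M+1)E\int\partial_yg(F)F(dy)$, which is zero. The term $-\partial_yg(F)$ becomes $-2\kappa_1$. Rearranging gives the formula. //

**Proof of Theorem 4.2.** (i) Suppose that $\kappa=0$. By Lemma 4.1, $J_{F,y}=0$ for almost every $(F,y)$. The event $F(\{0\})<q$ has positive probability. Fix such an $F$ with exponentially decaying weights, together with points $y_j\to0$ for which $J_{F,y_j}=0$.

Put $f_j(\theta)=g(F^{y_j,\theta})$. Each $f_j'$ is locally absolutely continuous. By Lemma A.2, $f_j''$ equals almost everywhere the second derivative of the cost of an optimal rule, which may be taken with $|S|\le B$ and $I\subset[0,2B]$. So the $f_j'$ are uniformly Lipschitz on compact subsets of $(0,1)$.

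By (A.5) and the Lipschitz bound on $\phi_G$, the $f_j$ converge pointwise to $f(\theta)=g(F^{0,\theta})$. Hence $f'$ is locally Lipschitz.

Since $U_{F^{0,\theta}}=U_F/(1-\theta)$, every rule has the affine cost
$$g_a(F^{0,\theta})=(1-\theta)g_a(F)+\theta\int\ell\,d\zeta_{a,F}.$$
Lemma A.2 now gives $f''=0$ almost everywhere, so $f$ is affine. A rule $a=(S,I)$ that is optimal at $\theta=1/2$ is then optimal on all of $[0,1)$.

Comparing it with the rule $(0,\{0\})$ as $\theta\to1$ gives $\int\ell\,d\zeta_{a,F}=0$. Thus $S=0$ and $U_F(I)=U_F(\{0\})$. Comparing it at $\theta=0$ with the rules $(S',\{0\})$ shows that zero minimizes $L_F$. This means $F(\{0\})\ge q$, a contradiction.

(ii) The rules $(S,\{0\})$ have costs linear in $G$, so $\kappa_2=0$. With $W(u)=\min(hu,\,p(1-u))$,
$$g(G)=\int_{\min\Omega}^{\max\Omega}W(G([0,t]))\,dt .$$
For interior $t$, the variable $X_t=F([0,t])$ is Beta$(A(t),M-A(t))$. Differentiating under the integral gives
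$$2\kappa_1=\int_{\min\Omega}^{\max\Omega}E\big[W'(X_t)\,(A(t)-MX_t)\big]\,dt .$$
The function $(A-Mu)u^{A-1}(1-u)^{M-A-1}$ is the derivative of $u^A(1-u)^{M-A}$. Also $W'=h$ below $q$ and $W'=-p$ above it. The formula follows.

(iii) Let θ be the probability that demand is 2. At $z=0,1,2,3,4$, the function $L$ takes the values $1+\theta,\ \theta,\ 1-\theta,\ 2-\theta,\ 3-\theta$. Put $\lambda=(2-\theta^2)/(2-\theta)$, which lies in $[1,1+\theta]$, and let $\phi=U*(\lambda-L)^+$.

The function φ is convex between consecutive integers, so its maximum is attained at an integer. It vanishes for $z\le0$, and the renewal equation gives
$$\phi(1)=\frac{2-2\theta}{2-\theta}\le1,\qquad\phi(2)=1,\qquad\phi(3)=\max\Big(1-\theta+\theta\phi(1),\ \frac{3\theta(1-\theta)}{2-\theta}\Big)\le1 .$$
Each later integer value is an average of the two before it. Thus $\max\phi=1=K$, and $g=\lambda$ by the proof of Lemma A.1(i). This is the cost of the rule $(2,[0,1])$. It is smooth in θ, so Lemma 4.1 gives $\kappa=0$. //

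**Proof of Theorem 4.3.** Starting from zero, the $(s_F,S_F)$ policy stays in $(-\infty,\bar s_F]$, where $|v_F|\le K$. Hence $V_T^*(0,F)\le T(g(F)+c\mu_F)+C$.

For $z\ge x$, Lemma A.1(i) gives
$$K1\{z>x\}+L_F(z)\ge g(F)+(L_F(z)-g(F))^++F*\phi_F(z)-\phi_F(x).$$
Summing over $t$ shows that the excess cost of the plug-in policy is at least $E\sum_{t<T}(L_F(z_t)-g(F))^+-C$.

The variable $F((0,b])$ is Beta$(m,\alpha(\{0\}))$. Consider the event that it is at most $1/T$ and that the first $T$ demands are all zero. Its probability is at least a positive multiple of $T^{-m}$. On this event, $z_t\ge S_{F_0}>0$ throughout, so $L_F(z_t)\ge(1-1/T)\,hS_{F_0}$. The rule $(0,\{0\})$ gives $g(F)\le(K+pb)/T$. For large $T$, each of the $T$ terms is therefore bounded below by a positive constant on this event. //
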